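\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{^{\prime}}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bpi}{\boldsymbol \pi}
\newcommand{\bxi}{\boldsymbol \xi}
\newcommand{\br}{\boldsymbol r}
\newcommand{\brho}{\boldsymbol \rho}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\G}{\mathcal{G}_1(\boldsymbol \xi)}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\dd}{\mathrm{d}}

\title{Condensation on log-affine surfaces and the geometric power in large contingency tables}
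\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric power of a goodness-of-fit test is the share of the surface area of a log-affine alternative that lies outside a chi-square tube around the null model. This paper asks where on the surface the area is located. The question is answered for the Euclidean area and the hypothesis of mutual independence of a fixed number of variables, when the numbers of categories grow at comparable rates and the odds ratios stay bounded. Almost all of the area is shown to consist of distributions in which a bounded number of categories of each variable hold a fixed fraction of the probability. If the odds ratios are bounded by a constant below $7+4\sqrt3$, each variable has exactly one such category; no larger constant works for all table shapes. The area is determined up to a polynomial factor, and the radii at which the geometric power falls from one to zero are obtained from a maximization problem. As consequences, the existing Monte-Carlo estimate can tend to zero while the power tends to one, or the reverse, and the power can decrease with the effect size. That estimate is shown to have the same threshold as the power defined by the Fisher area. For the Euclidean area, a weighted algorithm that needs polynomially many replications is proposed.
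\end{abstract}

\section{Introduction}

In the power analysis for a log-linear model $\mathcal G_0$, the effect size can be expressed by odds ratios. Prescribed odds ratios leave the marginal distributions free, so the alternative is a whole surface $\G$ in the probability simplex, called a log-affine model. \citet{Klimova} defined the geometric power as the relative area of the part of $\G$ on which the Pearson statistic $X^2$ is at least a given radius $\epsilon$. To estimate it, she drew points of the simplex from a Dirichlet distribution and moved them to $\G$ by iterative proportional fitting (IPF).

The definition treats all parts of the surface equally, and thus appears to express no preference about the marginal distributions. This paper examines whether that is so. What does a distribution chosen uniformly from $\G$ look like, and which features of the odds ratios does the geometric power actually measure?

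These questions are answered here for the hypothesis of mutual independence in large tables. The number of variables is fixed, their numbers of categories $n_1,\dots,n_d$ are of the same order, and the odds ratios are bounded but otherwise arbitrary. No metric is named by \citet{Klimova}; surface area is understood below in its ordinary Euclidean sense, and the Fisher metric is treated for comparison.

The uniform distribution on the surface turns out to condense. With probability tending to one, a bounded number of categories of variable $s$, called hubs, together have probability close to $1-n_s/(n_1+\dots+n_d)$, and every other category is rare. When the odds ratios are bounded by a constant below $7+4\sqrt3\approx13.93$, each variable has a single hub, and this constant is the largest one that is valid for all table shapes. The odds ratios then decide where the hubs are. For each cell, form the artificial table of counts consisting of the lines through that cell, and fit the alternative to it. The hubs meet in a cell for which the maximized likelihood is nearly the largest, and $X^2$ is close to the Pearson statistic of that fit. A similar description, allowing several hubs, holds for any bound on the odds ratios.

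The Dirichlet scheme produces almost uniform margins and therefore estimates a different quantity. For example, let all entries of the offset $\bxi$ of a large square table be $1$, except for one entry equal to $1/9$. For $0<\epsilon<1/4$ the geometric power tends to one, whereas its Monte-Carlo estimate tends to zero. The opposite discrepancy occurs too. Moreover, the growth of the power with the effect size, observed by \citet{Klimova} in $2\times2$ tables, does not extend to large ones. Two remedies are given: the Euclidean area can be replaced by the Fisher area, or the sampling scheme can be replaced by a weighted one.

The geometry of the surfaces of constant odds ratio goes back to \citet{FG}, and relative volumes were used to interpret the chi-square statistic by \citet{DE}. \citet{DHS} explain how the area formula leads to sampling from a manifold. On $\ell_p$ spheres of high dimension, the surface measure is close to the measure obtained by radial projection from the ball \citep{NR}; on log-affine surfaces, by contrast, the surface measure and the projected measure become mutually singular. The results nearest in kind to the present ones are those of \citet{Chatterjee} and \citet{SEM}, where one large coordinate appears in a random point of the simplex after its second moment is constrained. Here no such constraint is imposed, the categories are not exchangeable, and the number and position of the large coordinates have to be determined. \citet{Barvinok} and \citet{DLP} study the complementary setting of fixed margins and random association, in which a random table is also described by the maximizer of an explicit function and exhibits a phase transition. No earlier description of the surface measure of $\G$ in large tables is known to the author.

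Section \ref{secNotation} sets up the notation. The results on condensation and power are stated in Section \ref{secMain}, and those on Monte-Carlo estimation in Section \ref{secMC}. Section \ref{secExamples} works out two examples, and Section \ref{secConclusion} lists what remains open. The theorems are proved in the Appendix.

\section{Background and notation}\label{secNotation}

Consider $d\geq2$ variables with $n_1,\dots,n_d$ categories. Their contingency table has $I=n_1\cdots n_d$ cells $i=(i_1,\dots,i_d)$, and $\Delta_I$ is the open probability simplex. A \emph{slice} is a set of cells $\{i: i_s=k\}$. A \emph{line} in direction $s$ is obtained by fixing all coordinates except $i_s$. Write $\cS_s$ for the set of slices of variable $s$ and $\cS$ for the set of all slices, so that
$$n=|\cS|=n_1+\dots+n_d .$$
Let the design matrix $\mathbf A$ consist of the column $\boldsymbol 1$ and the indicators $\boldsymbol 1_H$ of all slices but the last one of each variable. For an offset $\bxi\in\mathbb R^I_{>0}$, put
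$$\G=\{\bp\in\Delta_I:\ \log\bp=\mathbf A\boldsymbol\beta+\log\bxi\ \mbox{ for some }\boldsymbol\beta\}.$$
The null model $\mathcal G_0=\mathcal G_1(\boldsymbol 1)$ is mutual independence. The margins $r_H=\sum_{i\in H}p_i$, $H\in\cS$, are the mean-value parameters: they map $\G$ diffeomorphically onto $\Delta_{n_1}\times\dots\times\Delta_{n_d}$ \citep[cf.][]{BN}, and the inverse map is computed by IPF. The Pearson statistic of $\bp$ with respect to $\mathcal G_0$ is
$$X^2(\bp)=\sum_i\kappa_i(\bp)^2\prod_{H\ni i}r_H-1,\qquad\mbox{where}\quad \kappa_i(\bp)=p_i\Big/\prod_{H\ni i}r_H .$$

Let $\lambda$ be the Lebesgue measure in the $n-d$ components of $\boldsymbol\beta$ other than the overall effect. By the area formula, the Euclidean surface measure on $\G$ has the $\lambda$-density
\begin{equation}\label{J}
J(\bp)=\det(\mathbf B\tr\mathbf B)^{1/2},
\end{equation}
where $\mathbf B$ has one column $\diag(\bp)(\boldsymbol 1_H-r_H\boldsymbol 1)$ for each indicator in $\mathbf A$. The total measure is denoted by $\Area(\bxi)$, and the normalized measure $\mathbb P$ is called uniform. The geometric power of \citet{Klimova} is
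$$Power_g(\epsilon)=\mathbb P\{X^2(\bp)\geq\epsilon\}.$$

Two assumptions are made throughout, for fixed $d$, $\nu>0$ and $\Theta\geq1$:
\begin{itemize}
\item[(A1)] $n_s\geq\nu n$ for every $s$.
\item[(A2)] For every $s$, if $\bxi$ is arranged as a two-way table of variable $s$ against the combinations of the other variables, all its odds ratios are at most $\Theta$.
\end{itemize}
For $d=2$, (A2) says that $\xi_{kl}\xi_{k'l'}/(\xi_{kl'}\xi_{k'l})\leq\Theta$ for all $k,k',l,l'$.

All asymptotic statements refer to $n\to\infty$ and are uniform in the tables and offsets satisfying (A1) and (A2). Constants may depend on $d,\nu,\Theta$, and $\asymp$ means equality up to constant factors. A statement holds \emph{with high probability} if, for every $a>0$, the constants in its $O(\cdot)$ terms can be chosen, depending also on $a$, so that it fails with probability at most $n^{-a}$ for all large $n$. Finally, $\|\cdot\|$ is the Euclidean norm and
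$$\delta=\sqrt{(\log n)/n}.$$

\begin{example}\label{exIndep}
Take an $m\times m$ table and $\bxi=\boldsymbol 1$, so that $p_{kl}=r_kc_l$. Up to a constant, the area element in terms of the margins is
$$\|\br\|^{m-1}\|\boldsymbol c\|^{m-1}\left\{1-\Big(1-\frac1{m\|\br\|^2}\Big)\Big(1-\frac1{m\|\boldsymbol c\|^2}\Big)\right\}^{1/2}\dd\br\,\dd\boldsymbol c .$$
The following heuristic indicates what to expect. For most points of $\Delta_m$, the norm $\|\br\|$ is of order $m^{-1/2}$, and the first factor is superexponentially small. Giving one row the probability $x$ costs about $(1-x)^m$ in volume but raises that factor to about $x^m$, and $x=1/2$ is the best choice. Theorems \ref{thCond} and \ref{thOne} confirm the conclusion: in a uniformly chosen independent table, one row and one column have probability close to $1/2$, and a single cell has probability close to $1/4$. \qed
\end{example}

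\section{Condensation and the geometric power}\label{secMain}

Put $c_*=\nu^2/(1000\,\Theta^4)$, and call a slice $H$ a \emph{hub} of $\bp$ if $r_H\geq c_*$. A variable has at most $1/c_*$ hubs. The first theorem shows that the hubs are sharply separated from the other slices and that their total probability asymptotically does not depend on the odds ratios.

\begin{theorem}\label{thCond}
Assume (A1), (A2), and let $\bp$ be uniform on $\G$. With high probability, every slice that is not a hub has probability $O((\log n)/n)$, and for every $s$ the hubs of variable $s$ have total probability $1-n_s/n+O(\delta)$.
\end{theorem}

The position of the hubs is governed by the function
$$\Lambda(\bp)=\sum_{H\in\cS}\log\|\bp_H\|,\qquad \Lambda^*=\max_{\bp\in\G}\Lambda(\bp),$$
where $\bp_H$ is the restriction of $\bp$ to $H$. The maximum is attained because $\Lambda(\bp)\leq\sum_H\log r_H$. For a positive vector $R=(R_H)_{H\in\cS}$ whose sum over each $\cS_s$ equals $n$, let $\bpi^R$ be the distribution in $\G$ with margins $R/n$.

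\begin{definition}
Such a vector $R$ is a \emph{pattern} if every $R_H$ is an integer that is either equal to $1$ or at least $c_*n$. The slices with $R_H>1$ are the hubs of the pattern.
\end{definition}

There are at most $(n+1)^{2d/c_*}$ patterns, a polynomial number.

\begin{theorem}\label{thVar}
Assume (A1), (A2). Then
$$\log\Area(\bxi)=\Lambda^*+n+O(\log n)=\max_{R}\Lambda(\bpi^R)+n+O(\log n),$$
where $R$ ranges over the patterns. If $\bp$ is uniform on $\G$, then with high probability there is a pattern $R$ with the same hubs as $\bp$ such that
$$\Lambda(\bpi^R)\geq\Lambda^*-O(\log n)\qquad\mbox{and}\qquad X^2(\bp)=X^2(\bpi^R)+O(\delta).$$
\end{theorem}

In terms of power, the second statement reads as follows.

\begin{corollary}\label{corPower}
Assume (A1), (A2). For every $a>0$ there is a constant $C$ with the following property. Let $\epsilon_-$ and $\epsilon_+$ be the smallest and the largest value of $X^2(\bpi^R)$ over the patterns with $\Lambda(\bpi^R)\geq\Lambda^*-C\log n$. Then, for all large $n$,
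$$Power_g(\epsilon)\geq1-n^{-a}\ \mbox{ if }\epsilon<\epsilon_--C\delta,\qquad Power_g(\epsilon)\leq n^{-a}\ \mbox{ if }\epsilon>\epsilon_++C\delta .$$
\end{corollary}

Thus the power curve is asymptotically a single step, unless patterns with different values of $X^2$ are nearly tied.

For moderate odds ratios, the maximization becomes a familiar computation. For a cell $j$, let the \emph{cross table} $\boldsymbol y^j$ be the sum of the indicators of the $d$ lines through $j$. Its total is $n$, and its margins form the pattern whose hubs are the $d$ slices containing $j$. Let $\bpi^j$ be the maximum likelihood estimate under $\G$ for the counts $\boldsymbol y^j$, and let
$$\ell_j=\sum_iy^j_i\log\pi^j_i$$
be the maximized log-likelihood.

\begin{theorem}\label{thOne}
(i) Assume (A1) and (A2) with $\Theta<7+4\sqrt3$. Then
$$\log\Area(\bxi)=\max_j\ell_j+n+O(\log n).$$
If $\bp$ is uniform on $\G$, then with high probability every variable has exactly one hub, and the cell $j$ in which the hubs meet satisfies
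$$\ell_j\geq\max_{j'}\ell_{j'}-O(\log n)\qquad\mbox{and}\qquad X^2(\bp)=X^2(\bpi^j)+O(\delta).$$

(ii) For every $\Theta>7+4\sqrt3$, there are an integer $b$ and offsets on $bm\times m$ tables, $m\to\infty$, that satisfy (A2) and for which at least two rows are hubs with high probability.
\end{theorem}

\section{Monte-Carlo estimation}\label{secMC}

In the scheme implemented by \citet{Klimova}, a point is drawn from the symmetric Dirichlet distribution $Dir_I(\alpha)$, with $\alpha=1$ or $1/2$, and is replaced by the element of $\G$ that has the same margins. Let $Power_D(\epsilon)$ be the probability that $X^2\geq\epsilon$ under this scheme. It is the limit of the Monte-Carlo estimate as the number of replications grows. Denote by $\bpi^{\circ}$ the element of $\G$ with uniform margins, that is, the standardized table of \citet{Mosteller}.

\begin{theorem}\label{thDir}
Assume (A1), (A2). Let $\bp\in\G$ be drawn either (i) by the Dirichlet scheme with a fixed $\alpha>0$, on which the constants may depend, or (ii) from the normalized area of $\G$ in the Fisher information metric. In both cases, $X^2(\bp)=X^2(\bpi^\circ)+O(\delta)$ with high probability.
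\end{theorem}

Therefore $Power_D$ is asymptotically a step at $X^2(\bpi^\circ)$, and so is the geometric power defined by the Fisher area. Section \ref{secExamples} shows that the Euclidean step can lie on either side of this value.

The Euclidean power, including the case of near ties, can be estimated by sampling around the fitted patterns. For any $R$ as in the definition of $\bpi^R$, put $\brho=R/n$. Every $\bp\in\G$ has a unique representation
\begin{equation}\label{coord}
p_i=\frac{\pi^R_i}{Z}\prod_{H\ni i}u_H,\qquad \sum_{H\in\cS_s}\rho_Hu_H=1\quad(s=1,\dots,d),
\end{equation}
with positive $u_H$ and a normalizing constant $Z$. If the $d$ vectors $(\rho_Hu_H)_{H\in\cS_s}$ are independent and Dirichlet with parameters $(R_H)_{H\in\cS_s}$, then $\bp$ has the $\lambda$-density
\begin{equation}\label{q}
q_R(\bp)=e^{-D(R)}\prod_{H\in\cS}u_H^{R_H},\qquad D(R)=\sum_{H\in\cS}\psi(R_H)-d\,\psi(n),
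\end{equation}
where $\psi(x)=\log\{\Gamma(x)e^xx^{-x}\}$.

\begin{center}\textbf{Weighted Monte-Carlo Algorithm:}\end{center}
\begin{itemize}
\item[] \textit{Input:} a radius $\epsilon$, a number $N_{sim}$, and the fits $\bpi^R$ for all patterns. Steps 1--3 are carried out $N_{sim}$ times independently.
\item \textit{Step 1:} Choose a pattern $R$ uniformly at random.
\item \textit{Step 2:} Draw $\bp$ from $q_R$, using (\ref{coord}).
\item \textit{Step 3:} Record $X^2(\bp)$ and the weight $J(\bp)/\sum_{R'}q_{R'}(\bp)$, the sum being over all patterns.
\item[] \textit{Output:} the share $\widehat{Power}_g(\epsilon)$ of the total weight that falls on replications with $X^2\geq\epsilon$.
\end{itemize}

\begin{theorem}\label{thAlg}
Assume (A1), (A2). For every $a>0$ there is a constant $C$ such that, for all large $n$, all $\epsilon$ and $N_{sim}\geq n^C$,
$$E\,|\widehat{Power}_g(\epsilon)-Power_g(\epsilon)|\leq6n^{-a}.$$
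If $\Theta<7+4\sqrt3$, this remains true when only the $I$ patterns of the cross tables are used.
\end{theorem}

The exponent $C$ obtained from the proof is large, and the theorem is not meant as a practical recommendation for $N_{sim}$.

\section{Two examples of geometric power analysis}\label{secExamples}

Both examples concern $m\times m$ tables, so $n=2m$, and both satisfy the assumptions of Theorem \ref{thOne}(i). Let $\ell^0$ be the common value of all $\ell_j$ for $\bxi=\boldsymbol 1$, and call $\lim(\ell_j-\ell^0)/n$ the \emph{gain} of the cell $j$. There are finitely many types of cells in each example, and by the theorem the hubs meet in a cell of the largest gain.

Two remarks reduce the computations to $2\times2$ tables. First, rows with identical offsets can be merged when $\bpi^j$ is fitted, and the same is true of columns. Second, a bounded change of the offsets in one row, or column, that does not contain $j$ alters $\ell_j$ by $O(1)$ and $X^2(\bpi^j)$ by $O(1/n)$. Indeed, after making this change in $\bpi^j$ and restoring the sum of that row, the column sums are correct up to factors $1+O(1/n)$, and Lemma \ref{lemStab} applies. The same argument applies to $X^2(\bpi^\circ)$ and any row or column.

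\begin{example}\label{exCell}
Let $\xi_{11}=\theta$, with all other offsets equal to $1$, and put $Y=(1-\sqrt\theta)/(1+\sqrt\theta)$. By the second remark, $X^2(\bpi^\circ)\to0$, and every cell $j\neq(1,1)$ has gain $0$ and $X^2(\bpi^j)\to0$. For $j=(1,1)$, the merged fit tends to the table with uniform margins and odds ratio $\theta$,
$$\frac14\begin{pmatrix}1-Y&1+Y\\1+Y&1-Y\end{pmatrix}.$$
The gain is thus $\log(1+Y)$, and $X^2(\bpi^j)\to Y^2$. For $\theta=1/9$ one has $Y=1/2$, the gain is positive, and
$$Power_g(\epsilon)\to1,\qquad Power_D(\epsilon)\to0\qquad\mbox{for all }0<\epsilon<1/4 .$$
For $\theta=9$ the gain is negative, the hubs avoid meeting in this cell, and $Power_g(\epsilon)\to0$ for all $\epsilon>0$. One offset out of $m^2$ decides the geometric power, and it does so through the sign of its logarithm. \qed
\end{example}

\begin{example}\label{exMono}
Let $m=2h+1$, index the rows and columns by $-h,\dots,h$, fix a small $\zeta>0$, and for small $t>0$ put
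$$\log\xi_{00}=-(1-\zeta)\,t,\qquad\log\xi_{kl}=t\,\mathrm{sign}(kl)\quad\mbox{for }(k,l)\neq(0,0).$$
All log odds ratios are proportional to the effect size $t$. There are three cases for $j=(k,l)$.

(a) If $kl<0$, merging by sign gives in the limit the table
$$\frac1{16}\begin{pmatrix}9-3\varphi&3+3\varphi\\3+3\varphi&1-3\varphi\end{pmatrix}$$
with odds ratio $e^{-4t}$, so that $\varphi=3t/4-3t^2/8+O(t^3)$. Asymptotically, half of the cross lies in the upper left block and half in the off-diagonal blocks. Hence the gain is $\frac12\log\{(1-\varphi/3)(1+\varphi)\}$, and $X^2(\bpi^j)\to\varphi^2$.

(b) If $j=(0,0)$, then by symmetry all nonzero rows have the same scaling factor, and so do all nonzero columns. Merging them gives the table of Example \ref{exCell} with $\theta=e^{-(1-\zeta)t}\cosh t$. The gain is $\log(1+Y)$. In the merged block, $\kappa$ tends to $(1-Y)(1\pm\tanh t)$, so $X^2(\bpi^j)\to Y^2+\frac14(1-Y)^2\tanh^2t$.

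(c) For the remaining cells, note that $\ell_j$ is concave in $t$, being a partial maximum of a concave function. Its derivative at $t=0$ is $\sum_i(y^j_i-n\pi^j_i)\,\partial_t\log\xi_i$, which is $-n/4+o(n)$ if $kl>0$ and $o(n)$ if exactly one of $k,l$ is zero. These cells have no positive gain.

For $t$ of the order of $\zeta$, Taylor expansion gives, up to $O(\zeta^3)$:
$$\begin{array}{c|c|c}
\mbox{case}&\mbox{gain}&\lim X^2(\bpi^j)\\ \hline
\mbox{(a)}&t/4-9t^2/32&9t^2/16\\
\mbox{(b)}&(1-\zeta)t/4-5t^2/32&5t^2/16
\end{array}$$
The two gains differ by $t(2\zeta-t)/8+O(\zeta^3)$. At $t=1.9\zeta$, case (a) prevails and $X^2\approx2.03\zeta^2$. At $t=2.1\zeta$, case (b) prevails and $X^2\approx1.38\zeta^2$. Consequently, for a sufficiently small fixed $\zeta$ and $\epsilon=1.7\zeta^2$,
$$Power_g(\epsilon)\to1\ \mbox{ at }t=1.9\zeta,\qquad Power_g(\epsilon)\to0\ \mbox{ at }t=2.1\zeta .$$
Increasing all log odds ratios in the same proportion takes the geometric power from one to zero. Since $X^2(\bpi^\circ)\to\tanh^2t>\epsilon$, one has $Power_D(\epsilon)\to1$ at both values of $t$. \qed
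\end{example}

\section{Conclusion}\label{secConclusion}

In large tables with bounded odds ratios and comparable numbers of categories, averaging over a log-affine alternative to independence by Euclidean area amounts to a very particular choice of margins. A few categories, selected by the odds ratios themselves, receive a fixed share of the probability, and the geometric power reports the Pearson statistic at those margins. If a summary of the whole table is intended, the Fisher area is the more suitable definition, and the existing Monte-Carlo scheme finds its threshold.

The boundary value $\Theta=7+4\sqrt3$ has not been settled, nor has the best constant for a given table shape, such as the square one. Unbounded odds ratios, variables with a bounded number of categories, and null models other than mutual independence are not covered by the proofs.

\appendix
\section*{Appendix: Proofs}
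\setcounter{section}{1}
\setcounter{theorem}{0}

\subsection*{Deterministic estimates}

Let $\bp\in\G$. By (A2), the conditional distributions of the other variables given two categories of variable $s$ have cellwise ratios in an interval $[x,\Theta x]$. This interval contains $1$, so the ratios lie in $[1/\Theta,\Theta]$. The latter bounds persist when one of the two distributions is replaced by the marginal one, and when variables are summed out. The chain rule then gives
\begin{equation}\label{kappa}
\Theta^{-d}\leq\kappa_i(\bp)\leq\Theta^d .
\end{equation}

\begin{lemma}\label{lemDet}
For $\bp\in\G$, $\ \det(\mathbf A\tr\diag(\bp)\mathbf A)\asymp\prod_Hr_H$ and $\log J(\bp)=\Lambda(\bp)+O(\log n)$.
\end{lemma}

\begin{proof}
The determinant equals $\det\mathbf V$, where $\mathbf V$ is the covariance matrix of the indicators in $\mathbf A$. For the product $\bp^0$ of the margins of $\bp$, this matrix is block diagonal with determinant $\prod_Hr_H$.

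Choose a basis of the column space of $\mathbf A$ that is orthonormal in $L^2(\bp^0)$ and consists of $\boldsymbol 1$ and centered functions of single variables. The ratio of the determinants for $\bp$ and $\bp^0$ is the determinant of the Gram matrix $\mathbf M$ of this basis in $L^2(\bp)$. By (\ref{kappa}), its eigenvalues $\mu$ lie in $[\Theta^{-d},\Theta^d]$. Its diagonal entries equal $1$. An off-diagonal entry vanishes unless it belongs to functions $f,g$ of different variables, and then it is the inner product of $\kappa(\bp)$ and $fg$ in $L^2(\bp^0)$. These products $fg$ are orthonormal, so Bessel's inequality gives $\sum(\mu-1)^2\leq2\Theta^{2d}$. Hence
$$\log\det\mathbf M=\sum(\log\mu-\mu+1)=O(1),$$
which is the first statement.

Apply it to the distribution $(p_i^2/\|\bp\|^2)$, whose offset satisfies (A2) with $\Theta^2$. Because $\mathbf A$ has $n-d+1$ columns,
$$\det(\mathbf A\tr\diag(\bp)^2\mathbf A)\asymp\|\bp\|^{2-2d}e^{2\Lambda(\bp)}.$$
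Column operations turn $\diag(\bp)\mathbf A$ into $(\bp,\mathbf B)$. The left side therefore equals $h^2J(\bp)^2$, where $h$ is the distance from $\bp$ to the column space of $\mathbf B$. This space is orthogonal to $\boldsymbol 1$, so $I^{-1/2}\leq h\leq\|\bp\|\leq1$. As $I\leq n^d$, the second statement follows.
\end{proof}

Since $\mathbf V$ is the Jacobian matrix of the map to the margins and $e^{\Lambda}\leq\prod_Hr_H$, the lemma also shows that the area is finite. The next lemma is a finite-table form of the stability of multi-marginal scaling studied by \citet{CL}. A proof is included because the constants must not depend on $n$ or on the margins.

\begin{lemma}\label{lemStab}
Let $\bpi\in\G$, and let $\bar\bp$ be a positive multiple of an element of $\G$ whose slice sums are $1+O(t)$ times those of $\bpi$, where $t=o(1)$. Then $\bar p_i=(1+O(t))\pi_i$ for all $i$.
\end{lemma}

\begin{proof}
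One may normalize $\bar\bp$. Join the two systems of margins by a segment, and let $f$ be the derivative of the log-probabilities along the corresponding path in $\G$. It suffices to show that $f=O(t)$ in every cell. With expectations taken at the current point of the path, $f=\sum_sf_s(i_s)$ with $Ef_s=0$. Moreover, $E(f\mid i_s)=O(t)$, being the derivative of a log-margin. By (\ref{kappa}),
$$\sum_sEf_s^2\leq\Theta^dEf^2=\Theta^d\sum_sE\{f_sE(f\mid i_s)\}\leq O(t)\sum_s(Ef_s^2)^{1/2},$$
so $E|f_s|=O(t)$. Finally, $f_s=E(f\mid i_s)-\sum_{s'\neq s}E(f_{s'}\mid i_s)$, and $|E(f_{s'}\mid i_s)|\leq\Theta^d E|f_{s'}|$.
\end{proof}

Let $\boldsymbol x,\boldsymbol y$ be two systems of margins. Call an array $(\phi_i)$ with entries $O(1)$ \emph{balanced} for $\boldsymbol x,\boldsymbol y$ if
$$\sum_{H\in\cS_s}(x_H-y_H)\phi_{i(H)}=O(\delta)$$
for every $s$ and every line in direction $s$, where $i(H)$ is the cell of the line in $H$. If a balanced array is averaged over some of the variables with product weights, the result changes by $O(\delta)$ when the weights of any of these variables are switched between $\boldsymbol x$ and $\boldsymbol y$. This is seen by switching one variable at a time.

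\begin{lemma}\label{lemBal}
Let $\bp,\tilde\bp\in\G$ have margins $\boldsymbol x,\boldsymbol y$. If the arrays $\kappa(\bp)$ and $\kappa(\bp)^2$ are balanced for $\boldsymbol x,\boldsymbol y$, then $\kappa_i(\tilde\bp)=(1+O(\delta))\kappa_i(\bp)$ for all $i$, and $X^2(\tilde\bp)=X^2(\bp)+O(\delta)$.
\end{lemma}

\begin{proof}
The array $\bar p_i=\kappa_i(\bp)\prod_{H\ni i}y_H$ is a multiple of an element of $\G$. The $\boldsymbol x$-average of $\kappa(\bp)$ over any slice is $1$, so $\bar\bp$ has slice sums $y_H(1+O(\delta))$. Lemma \ref{lemStab} gives the first statement. The second follows because $X^2(\bp)+1$ is the $\boldsymbol x$-average of $\kappa(\bp)^2$, and $X^2(\tilde\bp)+1$ is the $\boldsymbol y$-average of $\kappa(\tilde\bp)^2$.
\end{proof}

Two properties of $\Lambda$ will be needed. In the coordinates (\ref{coord}), $\Lambda(\bp)+n\log Z$ is half a sum of logarithms of polynomials in the $u_H$ with positive coefficients. It is therefore convex in $(\log u_H)\in\mathbb R^n$, and its partial derivatives are
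$$\sigma_H(\bp)=\sum_{H'\in\cS}\|\bp_{H\cap H'}\|^2/\|\bp_{H'}\|^2 .$$
By convexity,
\begin{equation}\label{convex}
\sum_H\sigma_H(\bpi^R)\log u_H\ \leq\ \Lambda(\bp)-\Lambda(\bpi^R)+n\log Z\ \leq\ \sum_H\sigma_H(\bp)\log u_H .
\end{equation}

Next, single out a variable $s$. Call its slices \emph{rows}, index them by $k$, write $\br=(r_k)$ for their probabilities, and put $n'=n-n_s\geq\nu n$. Let $\eta$ be the family of conditional distributions given the rows. It is a one-to-one function of the log-linear parameters of the other variables, and $\br$ can be varied freely while $\eta$ is fixed. With $\eta_{kH}=\|\bp_{k\cap H}\|/r_k$,
\begin{equation}\label{F}
\Lambda(\bp)=\sum_k\log r_k+\log F(\br)+\mathrm{const}(\eta),\qquad F(\br)=\prod_{H\notin\cS_s}\Big(\sum_kr_k^2\eta_{kH}^2\Big)^{1/2}.
\end{equation}
The function $F$ is homogeneous of degree $n'$. By the remarks preceding (\ref{kappa}), for two fixed rows the ratio $\eta_{kH}/\eta_{k'H}$ lies in $[1/\Theta,\Theta]$ and varies with $H$ by a factor of at most $\Theta$. Dividing $\eta_{kH}$ by $\min_k\eta_{kH}$ affects only the constant in (\ref{F}), so it will be assumed that $1\leq\eta_{kH}\leq\Theta$. Then
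\begin{equation}\label{sigma}
\sigma_k=1+r_k\,\partial_k\log F(\br),\qquad 1\leq\sigma_k\leq1+\Theta^2n\,r_k^2/\|\br\|^2 .
\end{equation}

\begin{lemma}\label{lemLower}
$\log\Area(\bxi)\geq\Lambda^*+n-O(\log n)$.
\end{lemma}

\begin{proof}
Write a maximizer of $\Lambda$ as $\bpi^R$, with $R$ not necessarily integer, and single out a variable. Its margin $\brho$ maximizes (\ref{F}) on $\Delta_{n_s}$. Since $\sum_k\sigma_k=n$, the Lagrange condition is $\sigma_k=n\rho_k=R_k$. Comparison with the vector having $n_s-1$ entries $1/n$ gives
$$-n_s\log n+n'\log\nu\leq-n_s\log n_s+n'\log(\Theta\|\brho\|).$$
As $n_s\log(n/n_s)\leq n'$, this yields $\|\brho\|\geq\nu/(e\Theta)$. By (\ref{sigma}), $1\leq R_k\leq1+CR_k^2/n$ for a constant $C$. Thus either $R_k\geq n/(2C)$, which is possible for at most $2C$ rows, or $R_k\leq2$ and hence $R_k=1+O(1/n)$. Because $\psi$ is smooth, $\psi(1)=1$, and $\psi(x)=O(\log n)$ on $[1,n]$ by Stirling's formula,
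\begin{equation}\label{D}
D(R)=n+O(\log n).
\end{equation}
Under $q_R$, the $u_H$ have mean $1$ and are independent across variables, so $EZ=1$. The left inequality in (\ref{convex}) and Jensen's inequality give
$$\int e^{\Lambda}\,\dd\lambda\geq e^{\Lambda^*+D(R)}\int Z^{-n}q_R\,\dd\lambda\geq e^{\Lambda^*+D(R)} .$$
Lemma \ref{lemDet} completes the proof.
\end{proof}

Note that (\ref{D}) holds for every pattern as well.

\subsection*{Proofs of Theorems \ref{thCond} and \ref{thVar}}

\begin{lemma}\label{lemTyp}
For each variable $s$, fix a list of $n^{O(1)}$ vectors $\boldsymbol\phi\in\mathbb R^{n_s}$ that are measurable functions of the corresponding $\eta$ only. If $\bp$ is uniform on $\G$, then with high probability there is a pattern $R=n\brho$ such that, for every variable:
\begin{itemize}
\item[(a)] if $R_k>1$, then $r_k\geq c_*$, $\ r_k=\rho_k+O(\delta)$, and $\sigma_k(\bp)=R_k+O(n\delta)$;
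\item[(b)] if $R_k=1$, then $r_k=O((\log n)/n)$, and the sum of $r_k^3$ over these rows is $O(n^{-2})$;
\item[(c)] $\sum_k(r_k-\rho_k)\phi_k=O(\delta\max_k|\phi_k|)$ for all $\boldsymbol\phi$ in the list.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lemDet}, probabilities under $\mathbb P$ and under the law proportional to $e^\Lambda\dd\lambda$ differ by at most a fixed power of $n$, so the latter law may be used. The variables can be treated separately. Fix one and condition on $\eta$. The log-ratios of the $r_k$ are translates of the log-linear parameters of this variable, so $\lambda$ induces the measure $\dd\br/\prod_kr_k$. By (\ref{F}), $\br$ has a density proportional to $F$ on the simplex.

Let $T$ be an independent gamma variable with shape $n$, and put $\bg=T\br$. By homogeneity, $\bg$ has a density proportional to
$$F(\bg)\exp\Big(-\sum_kg_k\Big)$$
on the positive orthant. With high probability, $T=n(1+O(\delta))\leq2n$.

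\emph{The norm is large.} The normalizing constant is at least $n'!\geq(n'/e)^{n'}$, because $F(\bg)\geq g_1^{n'}$. Put $c_0=\nu/(e^2\Theta)$. On $\{\|\bg\|\leq c_0n\}$ one has $F\leq(n'/e^2)^{n'}$, so this event has probability at most $e^{-n'}$.

\emph{There are no coordinates of intermediate size.} Put $c_1=c_0^2/(8\Theta^2)$, so that $2c_*<c_1\leq c_0/2$. If $\|\bg\|>c_0n$ and $g_k\leq c_1n$, the other coordinates have norm at least $c_0n/2$. Condition on such values of the other coordinates. Since $F$ increases in $g_k$, the conditional density of $g_k$ is at most $1$ at the origin. On $[0,c_1n]$,
$$\partial_k\log F\leq4\Theta^2g_k/(c_0^2n)\leq1/2,$$
so the density is at most $e^{-g_k/2}$ there. Take $t=C\log n$ with $C$ large. With high probability, no coordinate lies in $(t,c_1n]$. The set $S=\{k:g_k>t\}$ then has at most $2/c_1$ elements, and it is not empty because $\|\bg\|>c_0n$.

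\emph{The small coordinates behave like exponential variables.} Condition on such a set $S$ and on the values $g_k>c_1n$, $k\in S$. Relative to independent standard exponential variables conditioned not to exceed $t$, the other coordinates have a density proportional to $F(\bg)/F(\bg_S,\boldsymbol 0)$. This ratio is always at least $1$. On $\{T\leq2n\}$ it is at most
$$\exp\Big\{\frac{\Theta^2}{2c_1^2n}\sum_{k\notin S}g_k^2\Big\}\leq\exp(\Theta^2t/c_1^2)=n^{O(1)} .$$
The conditioning at $t$ costs a factor of at most $2$. Hence, within $\{T\leq2n\}$, any event is at most $n^{O(1)}$ times as likely as it is for independent exponential variables. Apply Bernstein's inequality with a union bound over the list, choosing its constant after $C$, and Hoeffding's inequality to the variables $\min(g_k,t)^3$, whose means are at most $6$. With high probability,
\begin{equation}\label{small}
\sum_{k\notin S}(g_k-1)\phi_k=O\big(n\delta\max_k|\phi_k|\big),\qquad\sum_{k\notin S}g_k^3\leq7n,
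\end{equation}
for all $\boldsymbol\phi$ in the list and for $\boldsymbol\phi=\boldsymbol 1$.

\emph{The large coordinates are nearly stationary.} Given the other coordinates, $x=\log g_k$ has the log-density $\omega(x)=\log F+x-e^x+\mathrm{const}$. Here $\omega'=\sigma_k-g_k$, and $\omega''\geq-e^x$ because $\log F$ is convex in $x$. If $g_k\leq2n$ and $\pm\omega'(x)\geq C'n\delta$, then
$$\omega(x\pm\delta)\geq\omega(x)+(C'-2)n\delta^2=\omega(x)+(C'-2)\log n .$$
For either sign, the translate of this set of $x$ has probability at most $1$, so the set itself has probability at most $n^{2-C'}$. Thus $\sigma_k=g_k+O(n\delta)$ for all $k$ with high probability.

By (\ref{small}) with $\boldsymbol\phi=\boldsymbol 1$, $\ \sum_{k\in S}g_k=n-(n_s-|S|)+O(n\delta)$. One can therefore put $R_k=1$ for $k\notin S$ and choose integers $R_k=g_k+O(n\delta)$, $k\in S$, so that $\sum_kR_k=n$. These integers are at least $c_*n$. Since $nr_k=g_k(1+O(\delta))$, statements (a)--(c) follow.
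\end{proof}

Theorem \ref{thCond} follows from (a) and (b), because $\sum_{k\in S}\rho_k=1-n_s/n+O(1/n)$.

\begin{proof}[Proof of Theorem \ref{thVar}]
First, the lists in Lemma \ref{lemTyp} are specified. Along a line in direction $s$, the array $\kappa(\bp)$ is proportional to a vector that depends only on $\eta$. Include these vectors and their entrywise squares. Further, for a pattern $R$ and the coordinates (\ref{coord}), let $U_s(i)=u_H$, where $i\in H\in\cS_s$, and define
$$z_k=E_{\bpi^R}(U_1\cdots U_{s-1}\mid k),\qquad k\in\cS_s .$$
For a fixed pattern, $(z_k-1)_k$ depends only on the parameters of the variables other than $s$, that is, on $\eta$. Include this vector for every pattern. The lists have polynomial length.

Let $\bp$ and $R$ satisfy (a)--(c). They have the same hubs. By (c) and (\ref{kappa}), the arrays $\kappa(\bp)$ and $\kappa(\bp)^2$ are balanced for the margins of $\bp$ and $\bpi^R$. Lemma \ref{lemBal} gives $X^2(\bp)=X^2(\bpi^R)+O(\delta)$ and
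$$\frac1Z\prod_{H\ni i}u_H=\frac{p_i}{\pi_i^R}=(1+O(\delta))\prod_{H\ni i}\frac{r_H}{\rho_H}.$$
Average this identity with product weights $\brho$, first over all variables and then over all but one. This gives $Z=1+O(\delta)$ and
\begin{equation}\label{u}
\rho_Hu_H=(1+O(\delta))\,r_H .
\end{equation}
In particular, (c) remains true with $\rho_ku_k$ in place of $r_k$, and $\kappa(\bpi^R)$ is balanced for the margins $(\rho_Hu_H)$ and $(\rho_H)$.

The estimate of $Z$ can now be improved. The number $z_k$ is an average of $\kappa(\bpi^R)$ over the slice $k$, with weights $\rho_Hu_H$ for the variables before $s$ and $\rho_H$ for those after $s$. With the weights $\rho_H$ throughout, the average is $1$; hence $z_k=1+O(\delta)$. Put $Z_s=E_{\bpi^R}(U_1\cdots U_s)$, so that $Z_0=1$ and $Z_d=Z$. By the normalization in (\ref{coord}) and by (c),
$$Z_s-Z_{s-1}=\sum_{k\in\cS_s}(\rho_ku_k-\rho_k)(z_k-1)=O(\delta^2).$$
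Thus $n\log Z=O(\log n)$.

For a hub, (a) and (\ref{u}) give $(\sigma_H(\bp)-R_H)\log u_H=O(n\delta^2)=O(\log n)$. Every variable has a hub, so for any other slice, (\ref{sigma}) and (\ref{u}) give
$$(\sigma_H(\bp)-1)\log u_H\leq(\sigma_H(\bp)-1)u_H=O(n^2r_H^3),$$
and by (b) these bounds add up to $O(1)$. The right inequality in (\ref{convex}) becomes
$$\Lambda(\bp)\leq\Lambda(\bpi^R)+\sum_HR_H\log u_H+O(\log n).$$
By Lemma \ref{lemDet}, (\ref{q}) and (\ref{D}),
\begin{equation}\label{key}
J(\bp)\leq n^{O(1)}\,e^{\Lambda(\bpi^R)+n}\,q_R(\bp).
\end{equation}

Since $q_R$ is a probability density, the points that satisfy (a)--(c) with a given pattern $R$ have area at most $n^{O(1)}e^{\Lambda(\bpi^R)+n}$. These polynomially many sets cover at least half of the area. Hence $\log\Area(\bxi)\leq\max_R\Lambda(\bpi^R)+n+O(\log n)$, and Lemma \ref{lemLower} yields both formulas for the area. By the same lemma, the sets belonging to patterns with $\Lambda(\bpi^R)<\Lambda^*-C\log n$ have total probability at most $n^{O(1)-C}$. Taking $C$ large completes the proof.
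\end{proof}

\subsection*{Proof of Theorem \ref{thOne}}

The constant $7+4\sqrt3$ enters through the following inequality.

\begin{lemma}\label{lemMerge}
Let $1<\Theta<7+4\sqrt3$. For $x>0$ there are $\theta\in(0,1)$ and $\gamma>0$, depending continuously on $x$, such that
$$e^{\gamma}(U+V)\leq\Big(\frac U{\theta^2}\Big)^{\theta}\Big(\frac V{(1-\theta)^2}\Big)^{1-\theta}$$
for all positive $U,V$ with $x\leq U/V\leq\Theta^2x$.
\end{lemma}

\begin{proof}
Put $L=\log\Theta$. The assumption means that $\cosh(L/2)<2$; in particular, $L<3$. Define $\theta$ by $(1+e^{2L}x)/(1+x)=e^{2L\theta}$. The function $\log(1+z)-\theta\log z$ is convex in $\log z$ and takes equal values at $x$ and $e^{2L}x$. Substituting $x=(e^{2L\theta}-1)/(e^{2L}-e^{2L\theta})$, one gets
$$\frac{U+V}{U^\theta V^{1-\theta}}\leq\frac{1+x}{x^\theta}=\frac{\sinh L}{\{\sinh\theta L\}^{\theta}\{\sinh(1-\theta)L\}^{1-\theta}} .$$
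The required inequality therefore holds with $\gamma=G(\theta L)/L$, where
$$G(y)=f(y)+f(L-y)-f(L),\qquad f(y)=y\log\frac{\sinh y}{y^2}.$$
By symmetry, it remains to show that $G>0$ on $(0,L/2]$.

Euler's product for $\sinh$ gives $f(y)=-y\log y+\sum_by\log(1+y^2/b^2)$, where $b$ runs over $\pi,2\pi,3\pi,\dots$. Hence, for $0<y<3$,
$$f^{(4)}(y)=-\frac2{y^3}+\sum_b\frac{4y\,(y^4+10y^2b^2-15b^4)}{(y^2+b^2)^4}<0 .$$
Thus $G'''(y)=f'''(y)-f'''(L-y)>0$ on $(0,L/2)$, and $G'$ is convex on $(0,L/2]$. As $G'(L/2)=0$, the set where $G'\leq0$ is an interval ending at $L/2$. To the left of it, $G>G(0+)=0$. On it,
$$G\geq G(L/2)=L\log\frac2{\cosh(L/2)}>0. \qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thOne}]
(i) One may assume $\Theta>1$. Suppose that rows $1$ and $2$ of some variable are both hubs of a pattern $R=n\brho$, and use (\ref{F}) with the $\eta$ of $\bpi^R$. For a slice $H$ of another variable, put
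$$U=\rho_1^2\eta_{1H}^2,\qquad V=\rho_2^2\eta_{2H}^2,\qquad W=\sum_{k\geq3}\rho_k^2\eta_{kH}^2 .$$
All the ratios $U/V$ lie in one interval $[x,\Theta^2x]$ with $x\asymp1$. Lemma \ref{lemMerge} thus applies with the same $\theta$ for all $H$ and with $\gamma$ bounded away from zero. Let $t=\rho_1+\rho_2$. By the weighted AM-GM inequality, $(\rho_1/\theta)^\theta\{\rho_2/(1-\theta)\}^{1-\theta}\leq t$. Together with H\"older's inequality, this gives
$$(W+t^2\eta_{1H}^2)^\theta(W+t^2\eta_{2H}^2)^{1-\theta}\geq W+t^2\eta_{1H}^{2\theta}\eta_{2H}^{2-2\theta}\geq W+e^\gamma(U+V).$$
Because $U+V\geq c_*^2$ and $W\leq\Theta^2$, the right side exceeds $W+U+V$ by a factor bounded away from $1$.

Multiply over $H$. One of the two replacements of $(\rho_1,\rho_2)$ by $(t,0)$ or $(0,t)$ increases $\log F$ by at least $cn$, for a constant $c>0$. Returning the probability $1/n$ to the emptied row costs $O(1)$ in $\log F$, and the resulting change in $\sum_k\log\rho_k$ is $O(\log n)$. Hence $\Lambda^*\geq\Lambda(\bpi^R)+cn-O(\log n)$. It follows that, for large $n$, the maximizing pattern and the pattern $R$ in Theorem \ref{thVar} have one hub per variable. Such a pattern consists of the margins of a cross table $\boldsymbol y^j$, and then $\bpi^R=\bpi^j$.

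It remains to compare $\Lambda(\bpi^j)$ with $\ell_j$. For $H\in\cS_s$, let $i(H)$ be the cell of $H$ on the line through $j$ in direction $s$. By (\ref{kappa}),
$$0\leq\frac{\|\bpi^j_H\|^2}{(\pi^j_{i(H)})^2}-1\leq\Theta^{4d}\Big\{\prod_{s'\neq s}\Big(1+\frac{n_{s'}-1}{(n-n_{s'}+1)^2}\Big)-1\Big\}=O(1/n).$$
Since $\ell_j=\sum_H\log\pi^j_{i(H)}$, one has $\Lambda(\bpi^j)=\ell_j+O(1)$, and (i) follows from Theorem \ref{thVar}.

(ii) Put $\tau=\Theta^{1/4}$, so that $\tau^2+\tau^{-2}>4$. On the $bm\times m$ table, let $\xi_{kl}=1$ for $k\geq3$ and $\xi_{11}=\xi_{21}=1/\tau$. For $l\geq2$, let $(\xi_{1l},\xi_{2l})$ be alternately $(\tau,1/\tau)$ and $(1/\tau,\tau)$. All offsets lie in $[1/\tau,\tau]$, so (A2) holds. Below, $b$ is fixed, $n=(b+1)m$ and $m\to\infty$.

A point of $\G$ is specified by its row sums and by the common conditional distribution $\bv$ of the rows $k\geq3$. Row $k$ has the conditional distribution $(\xi_{kl}v_l/z_k)_l$, where $z_k=\sum_l\xi_{kl}v_l\in[1/\tau,\tau]$. Suppose that the row sums equal $1/n$ outside a set $S$ of one or two rows, which share the rest equally. Then
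$$\Lambda=-bm\log n+m\log\frac mn+\Phi(\bv)+\Psi(S,\bv)+O(\log m),$$
where
$$\Phi(\bv)=bm\log\|\bv\|+\sum_l\log v_l,\qquad\Psi(S,\bv)=\frac12\sum_l\log\sum_{k\in S}\frac{\xi_{kl}^2}{|S|^2z_k^2}.$$
For a single row, $\Psi(\{k\},\bv)=-m\log z_k+O(1)$, so $|\Psi|\leq m\log\tau+O(1)$.

Assume that a pattern with a single row hub satisfies $\Lambda(\bpi^R)\geq\Lambda^*-O(\log m)$, and let $\bv$ belong to $\bpi^R$. A distribution with $m-1$ entries $1/n$ has $\Phi\geq-m-m\log n$, whereas $\Phi(\bv)\leq\frac12bm\log\max_lv_l-m\log m$. Comparing the two gives
$$\frac b2\log\max_lv_l\geq-1-\log(b+1)-2\log\tau-o(1).$$
Given $\varepsilon>0$, a sufficiently large $b$ therefore ensures $\max_lv_l\geq1-\varepsilon$ for all large $m$.

Permute $\bv$ so that its largest entry comes first. This leaves $\Phi$ unchanged and makes $z_1,z_2\leq(1+\varepsilon\tau^2)/\tau$. For the permuted vector,
$$\Psi(\{1,2\},\bv)\geq m\log\tau+\frac m2\log\frac{\tau^2+\tau^{-2}}{4(1+\varepsilon\tau^2)^2}-O(1).$$
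For small $\varepsilon$ the last logarithm is positive. Then $\Lambda^*$ exceeds $\Lambda(\bpi^R)$ by a positive multiple of $m$, contrary to the assumption. Hence the pattern in Theorem \ref{thVar} has at least two row hubs, and so does $\bp$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thDir} and \ref{thAlg}}

\begin{proof}[Proof of Theorem \ref{thDir}]
By Lemma \ref{lemBal}, it suffices to show that, with high probability, the fixed arrays $\kappa(\bpi^\circ)$ and $\kappa(\bpi^\circ)^2$ are balanced for the uniform margins and those of $\bp$.

(i) The margin of variable $s$ is Dirichlet with equal parameters $\alpha I/n_s\geq\alpha\nu n$. Writing it as a normalized vector of independent gamma variables, one gets $r_H=(1+O(\delta))/n_s$ for all $H\in\cS_s$ with high probability. Every bounded array is then balanced.

(ii) The matrix $\mathbf V$ in the proof of Lemma \ref{lemDet} is both the Fisher information and the Jacobian matrix of the map to the margins. The margins thus have a density proportional to $(\det\mathbf V)^{-1/2}\asymp\prod_Hr_H^{-1/2}$. Up to a constant factor in the probabilities, they are independent $Dir_{n_s}(1/2)$ vectors. Bernstein's inequality for the underlying gamma variables, with a union bound over the at most $dn^{d-1}$ lines, gives the claim.
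\end{proof}

\begin{proof}[Proof of Theorem \ref{thAlg}]
The proof uses the usual truncation of importance weights \citep[cf.][]{CD}. Let $\bar q$ be the average of the densities $q_R$ over the patterns in use. The weights are proportional to $w=J/(\Area(\bxi)\,\bar q)$. By (\ref{key}) and Lemma \ref{lemLower}, there is a constant $C_0$ such that $w\leq n^{C_0}$ on a set of $\mathbb P$-probability at least $1-n^{-a}$. If $\Theta<7+4\sqrt3$, Theorem \ref{thOne}(i) shows that the patterns of the cross tables suffice for this.

For a function $f$ with values in $[0,1]$, let $M(f)$ be the average of $wf$ over the replications. On the set above, $wf$ has second moment at most $n^{C_0}$ under $\bar q$. Its complement contributes at most $n^{-a}$ both to $EM(f)$ and to $\int f\,\dd\mathbb P$. Hence, for $N_{sim}\geq n^{C_0+2a}$,
$$E\Big|M(f)-\int f\,\dd\mathbb P\Big|\leq(n^{C_0}/N_{sim})^{1/2}+2n^{-a}\leq3n^{-a}.$$
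Take for $f$ the indicator of $\{X^2\geq\epsilon\}$. The output of the algorithm is $M(f)/M(1)\in[0,1]$, which differs from $M(f)$ by at most $|M(1)-1|$. Applying the bound to $f$ and to the constant $1$ completes the proof.
\end{proof}

\end{document}
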